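# The R-order of the Halley method for almost every right-hand side of a nonlinear integral equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the second derivative of an operator is only $q$-Hölder continuous, the R-order known for the Halley method is $2+q$. We show that this loss of order is exceptional for Urysohn and mixed Hammerstein equations on $[0,1]^d$. If the kernel and its first two derivatives with respect to the unknown are continuous, then for almost every continuous right-hand side, in the sense of prevalence, the method converges locally to every solution with R-order at least three. The reason is that almost every such equation is of class $C^\infty$ on a suitable affine subspace and has only regular solutions there, even if the kernel is merely continuous. For almost every right-hand side of Hölder class $\alpha$, the R-order is at least $\min\{3,2+q+d/(2\alpha)\}$, provided that the kernel, measured in $C^{2,q}$, has smoothness at least $\alpha$ in its outer variable (more than $\alpha$ if $q=0$). For $d=1$ and $\alpha\le1$ this value is the best possible.

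*Keywords:* Nonlinear integral equations; Halley's method; R-order of convergence; Mild differentiability conditions; Prevalence; Regularization by noise

## 1. Introduction

Let $F$ be an operator between Banach spaces. One of the classical ways to solve

$$F(x)=0\tag{1}$$

is the Halley method,

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-\Big[F'(x_n)+\tfrac12F''(x_n)(y_n-x_n)\Big]^{-1}F(x_n).\tag{2}$$

A step costs more than a Newton step, and the return is cubic convergence. It is therefore important to know how much smoothness cubic convergence requires.

A sequence converges to $x^*$ with R-order at least $\tau>1$ if $\|x_n-x^*\|\le C\theta^{\tau^n}$ for some $C>0$ and $\theta\in(0,1)$. A solution $x^*$ of (1) is *regular* if $F'(x^*)$ is invertible. The *R-order of the method at $x^*$*, written $O(x^*)$, is the supremum of the $\tau$ such that (2) converges to $x^*$ with R-order at least $\tau$ from every $x_0$ near $x^*$.

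The hypothesis on $F''$ has been weakened in stages:

- (A1) $\|F''(x)-F''(y)\|\le L\|x-y\|$ (see [2,18]),
- (A2) $\|F''(x)-F''(y)\|\le L\|x-y\|^q$, with $q\in[0,1]$ (see [12]),
- (A3) $\|F''(x)-F''(y)\|\le\omega(\|x-y\|)$, with $\omega$ nondecreasing (see [7]).

Condition (A1) gives order three. Ezquerro and Hernández [7] proved that (A3) gives R-order at least two, and at least $2+q$ if $\omega(tz)\le t^q\omega(z)$ for $t\in[0,1]$. The order $2+q$ has since been obtained for generalized equations [16]. The motivation in [7] was the mixed Hammerstein equation

$$x(s)+\sum_{i=1}^m\int_Tk_i(s,t)\,\ell_i(x(t))\,dt=u(s),\qquad s\in T,\tag{3}$$

on an interval $T$. If each $\ell_i''$ is $p_i$-Hölder continuous, their result gives the order $2+\min p_i$, so the roughest term appears to set the speed.

We ask what the order for such equations really is. We take $T=[0,1]^d$, the space $X=C(T)$ with the max-norm, and the more general Urysohn operator

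$$F(x)=x+K(x)-u,\qquad [K(x)](s)=\int_Tk(s,t,x(t))\,dt.\tag{4}$$

The kernel $k(s,t,z)$ is fixed and $u$ varies. We prove the following.

**(a)** Let $k$ be continuous, or satisfy the weaker condition (K1) below. For almost every $u\in X$, the operator $F$ is of class $C^\infty$ on an affine space $u+E$ that contains all the solutions, and every solution is regular there (Theorem 2.6). No derivative of $k$ is assumed.

**(b)** If $\partial_zk$ and $\partial_z^2k$ satisfy the same condition, then for almost every $u\in X$ iteration (2) has R-order at least three at every solution (Corollary 2.7). The modulus $\omega$ plays no part.

**(c)** Suppose that $k$ is of class $C^{2,q}$ in $z$ and depends on $s$ with Hölder smoothness $\beta$, as in (K3) below. Let $0<\alpha\le\beta$, with $\alpha<\beta$ if $q=0$. Then, for almost every $u$ of Hölder class $\alpha$, every solution is regular and

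$$O(x^*)\ge\min\Big\{3,\ 2+q+\frac d{2\alpha}\Big\}\tag{5}$$

(Theorem 3.3). For $d=1$ and $\alpha\le1$ the bound cannot be improved, even for equation (3) (Theorem 3.6).

The words "almost every" cannot be dropped. For each $q<1$, Theorem 3.6 gives an equation (3) whose order is exactly $2+q$ for a dense set of $u\in X$.

The idea that integration along an irregular function smooths a nonlinearity comes from the theory of regularization by noise; see Davie [4] and Catellier and Gubinelli [3]. The closest results are due to Galeati and Gubinelli [8,9]. They showed that almost every continuous perturbation of an ordinary differential equation with irregular vector field produces a smooth flow, and that almost every $\alpha$-Hölder path gains nearly $1/(2\alpha)$ derivatives by averaging. See also [11] for infinitely regularizing paths, [10] for smoother noise and [1] for several parameters. We take from [8] the use of prevalence and of random functions to establish it.

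Those works concern evolution problems, and they rely on Young integration or on a filtration. Equation (4) has no direction of time, its kernel may have an arbitrarily poor modulus of continuity, and each value of a solution depends on all of $u$. We handle the last difficulty by removing one scale of $u$ at a time. This moves the solution so little that the sharp exponent is preserved.

In what follows, "almost every" has the meaning of [13]. A Borel subset $S$ of a Banach space is *shy* if there is a random element $W$ with compactly supported law such that $\mathbb P(u_0+W\in S)=0$ for every $u_0$. A property holds for *almost every* $u$ if it holds outside a shy set. Countable unions of shy sets are shy, shy sets have empty interior, and in finite dimension they are the Borel sets of measure zero [13]. We write $\|\cdot\|$ for the norm of $X$, $|s-s'|$ for the max-distance in $T$, and $C,c$ for positive constants that may change.

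## 2. Cubic convergence of Halley's method

We consider functions $g(t,z)$ on $T\times\mathbb R$ that are measurable in $t$ and continuous in $z$, and we put

$$|g|_p=\Big\|\sup_z|g(\cdot,z)|\Big\|_{L^p(T)},\qquad p=1,2.$$

Each $k_s=k(s,\cdot,\cdot)$ is assumed to be such a function. Our conditions are:

- (K1) for every $\chi=\chi(z)\in C_c^\infty(\mathbb R)$, we have $|\chi k_s|_1<\infty$, and $s\mapsto\chi k_s$ is continuous for $|\cdot|_1$;
- (K2) $k$ is twice differentiable in $z$, and $k$, $\partial_zk$, $\partial_z^2k$ satisfy (K1).

For (3), condition (K1) holds if the $\ell_i$ are continuous and $s\mapsto k_i(s,\cdot)\in L^1(T)$ is continuous. This includes the usual Volterra and weakly singular kernels. Condition (K2) holds if moreover $\ell_i\in C^2(\mathbb R)$.

### 2.1. Recurrence relations for the error

The first lemma is the standard local estimate. We include the proof because its identity is needed afterwards.

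**Lemma 2.1.** *Let $F$ be an operator of class $C^2$ near a regular solution $x^*$ in a Banach space. Suppose that $\|F''(x^*+h)-F''(x^*)\|\le C\|h\|^\sigma$ for small $h$, where $\sigma\in[0,1]$. Then the Halley step $x\mapsto x^+$ is defined near $x^*$, and $\|x^+-x^*\|\le C\|x-x^*\|^{2+\sigma}$.*

**Proof.** Put $e=x-x^*$, $w=F'(x)^{-1}F(x)$ and $D=F'(x)-\frac12F''(x)w$. Near $x^*$, the inverses of $F'(x)$ and $D$ exist and are uniformly bounded. Taylor's formula gives $\|e-w\|\le C\|e\|^2$ and

$$\mathcal R:=F(x)-F'(x)e+\tfrac12F''(x)(e,e)=\int_0^1(1-\theta)\big[F''(x)-F''(x-\theta e)\big](e,e)\,d\theta.\tag{6}$$

Hence $\|\mathcal R\|\le C\|e\|^{2+\sigma}$. By (2),

$$D(x^+-x^*)=De-F(x)=\tfrac12F''(x)(e-w,e)-\mathcal R,\tag{7}$$

and the estimate follows. □

For (4), the errors enter a smaller space after one step, and only the smoothness of $F$ along that space matters.

**Lemma 2.2.** *Let $E$ be a Banach space continuously embedded in $X$, let $K:X\to E$ be of class $C^2$, and let $x^*$ be a regular solution for (4). Suppose that, for some $\sigma\in[0,1]$,*

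$$\big\|[K''(x^*+h)-K''(x^*)](h_1,h_2)\big\|_E\le C\|h\|_E^\sigma\|h_1\|_E\|h_2\|_E\tag{8}$$

*for $h,h_1,h_2\in E$ with $\|h\|_E$ small. If $\|x_0-x^*\|$ is small, then (2) is well defined and*

$$\|x_1-x^*\|_E\le C\|x_0-x^*\|^2,\qquad\|x_{n+1}-x^*\|_E\le C\|x_n-x^*\|_E^{2+\sigma},\quad n\ge1.$$

*In particular, $x_n\to x^*$ with R-order at least $2+\sigma$.*

**Proof.** Lemma 2.1 in $X$, with $\sigma=0$, gives $\|x_1-x^*\|\le C\|x_0-x^*\|^2$. The right side of (7) has $E$-norm at most $C\|x_0-x^*\|^2$, and $D-I$ is uniformly bounded from $X$ to $E$. This proves the first estimate.

The map $\Phi(h)=F(x^*+h)=h+K(x^*+h)-K(x^*)$ acts in $E$. Its derivative at zero has the inverse $I-K'(x^*)F'(x^*)^{-1}$ on $E$. So Lemma 2.1 applies to $\Phi$. The linear equations defining a step for $\Phi$ and for $F$ are the same, and they are uniquely solvable in both spaces. The two iterations therefore agree, which gives the second estimate. □

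### 2.2. The space of the errors

Choose $\chi_l\in C_c^\infty(\mathbb R)$ equal to one on $[-l,l]$, for $l=1,2,\dots$, and put

$$\rho_l(\delta)=\sup_{|s-s'|\le\delta}|\chi_lk_s-\chi_lk_{s'}|_1.$$

If (K2) holds, add to $\rho_l$ the same quantities for the first two $z$-derivatives of $\chi_lk$. The functions $\rho_l$ are nondecreasing and subadditive, and $\rho_l(0+)=0$, so they are continuous. Define $\rho\ge0$ on $[0,1]$ by

$$\rho(\delta)^2=\delta+\sum_{l\ge1}2^{-l}\frac{\rho_l(\delta)}{1+\rho_l(1)}.$$

For the rest of Section 2, $E$ is the space of all $v\in X$ such that $(v(s)-v(s'))/\rho(|s-s'|)\to0$ uniformly as $|s-s'|\to0$, with the norm

$$\|v\|_E=\max\Big\{\|v\|,\ \sup_{s\ne s'}\frac{|v(s)-v(s')|}{\rho(|s-s'|)}\Big\}.$$

It is isometric to a closed subspace of $C(T)\times C(T^2)$, so it is a separable Banach space. It contains the polynomials, its balls are totally bounded in $X$, and $\|vw\|_E\le2\|v\|_E\|w\|_E$.

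Replacing $k$ by $\chi_lk$ does not change $K$ on $\{\|x\|<l\}$. The conclusions of Theorems 2.6 and 3.3 and of Corollary 2.7 can be checked on each of these balls, and countable unions of shy sets are shy. *In the lemmas and proofs leading to those results, we may and do assume that $k$ vanishes for large $|z|$.* Then $|k_s-k_{s'}|_1\le C\rho(|s-s'|)^2$, and under (K2) the same holds for $\partial_zk$ and $\partial_z^2k$.

Let $\mathcal G$ consist of the functions $k_s$ and $(k_s-k_{s'})/\rho(|s-s'|)$. Then

$$\|K(x)\|_E=\sup_{g\in\mathcal G}\Big|\int_Tg(t,x(t))\,dt\Big|.\tag{9}$$

The $E$-norms of the derivatives

$$[K^{(m)}(x)(h_1,\dots,h_m)](s)=\int_T\partial_z^mk(s,t,x(t))\,h_1(t)\cdots h_m(t)\,dt,$$

when they exist, and of their differences, are expressed through $\mathcal G$ in the same way.

**Lemma 2.3.** *Under (K1), $\mathcal G$ is totally bounded for $|\cdot|_1$, and $K:X\to E$ is continuous with relatively compact range. Under (K2), $K:X\to E$ is of class $C^2$ with bounded derivatives.*

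**Proof.** The quotients in $\mathcal G$, extended by zero on the diagonal, depend continuously on $(s,s')\in T^2$. This gives total boundedness.

The functions $K(x)$ are uniformly bounded and have modulus of continuity $C\rho^2$. For such functions, uniform convergence implies convergence in $E$, so $K(X)$ is relatively compact in $E$ by the Arzelà–Ascoli theorem. Each map $x\mapsto[K(x)](s)$ is continuous by dominated convergence. Hence $K$ is continuous into $E$.

Under (K2), the families $\partial_z\mathcal G$ and $\partial_z^2\mathcal G$ are also totally bounded. Therefore

$$\sup_{g\in\mathcal G}\int_T\sup_{|z-z'|\le\delta}|\partial_z^2g(t,z)-\partial_z^2g(t,z')|\,dt\to0\qquad(\delta\to0),$$

since this holds for each single $g$. The last assertion now follows from Taylor's formula and (9). □

### 2.3. Two random perturbations

Fix a real even Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\psi_j=2^j\psi(2^j\cdot)$ and, with convolution in $z$,

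$$\Delta_0g=\psi*g,\qquad\Delta_jg=(\psi_j-\psi_{j-1})*g,\quad j\ge1.$$

If $|g|_1<\infty$ and $g$ vanishes for large $|z|$, then $g=\sum_j\Delta_jg$ in $|\cdot|_1$. By Bernstein's inequality,

$$|\partial_z^m\Delta_jg|_1\le2\|\psi\|_{L^1}2^{(j+1)m}|g|_1.\tag{10}$$

For $j\ge1$, the spectrum of $\Delta_jg(t,\cdot)$ lies in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$. Let $\mathcal A_j$ be the linear space of all $f(t,z)$ with this spectral property and with $|f|_2<\infty$.

A bounded function $f(z)$ with such a spectrum has a primitive bounded by $c_02^{-j}\sup|f|$, with $c_0$ absolute. Indeed, take a Schwartz function $\vartheta$ whose transform is $1/(i\xi)$ near $\{\frac12\le|\xi|\le2\}$, and convolve $f$ with $\vartheta(2^j\cdot)$. Consequently:

> (∗) Averaging the translates of $f$ over $[-b,b]$, where $b\ge2c_02^{-j}$, preserves the spectral property and at least halves $\sup|f|$.

Fix a nonnegative $\Lambda\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Given positive integers $N_j$, define

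$$W=\sum_{j\ge1}W_j,\qquad W_j(t)=\sum_{\nu\in\{0,\dots,N_j\}^d}\xi_{j,\nu}\,\Lambda(N_jt-\nu).\tag{11}$$

Here the $\xi_{j,\nu}$ are independent, and $\xi_{j,\nu}$ is a sum of $j^2$ independent variables uniformly distributed on $[-2^{d+1}c_02^{-j},2^{d+1}c_02^{-j}]$. Each $W_j$ lies in a finite-dimensional space and $\|W_j\|\le Cj^22^{-j}$. So the law of $W$ has compact support in $X$, whatever the $N_j$ are.

**Lemma 2.4.** *For $y\in X$, $f\in\mathcal A_j$ and $\lambda>0$,*

$$\mathbb P\Big(\Big|\int_Tf(t,y(t)+W_j(t))\,dt\Big|>2^{-j^2}|f|_1+\lambda N_j^{-d/2}|f|_2\Big)\le2\exp(-c\lambda^2),$$

*where $c$ depends only on $d$.*

**Proof.** For each $t$, one of the numbers $\Lambda(N_jt-\nu)$ is at least $2^{-d}$. Apply (∗) to each of the $j^2$ summands of the corresponding $\xi_{j,\nu}$. This shows that the expectation of the integral has modulus at most $2^{-j^2}|f|_1$.

Changing one variable $\xi_{j,\nu}$ changes the integral by at most $c_\nu=2\int_{Q_\nu}\sup_z|f(t,z)|\,dt$, where $Q_\nu=\{t\in T:|N_jt-\nu|<1\}$. These sets have measure at most $(2/N_j)^d$ and overlap at most $2^d$ times. Thus $\sum c_\nu^2\le4^{d+1}N_j^{-d}|f|_2^2$. By the bounded differences inequality [15], a deviation larger than $a$ from the expectation has probability at most $2\exp(-2a^2/\sum c_\nu^2)$. □

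The second perturbation removes singular solutions. The argument is a measure-theoretic form of Smale's reduction to Sard's theorem [17]. A *critical value* of $\Psi$ is a value $\Psi(y)$ with $\Psi'(y)$ not invertible.

**Lemma 2.5.** *Let $\{e_n\}$ be a linearly independent sequence with dense span in a Banach space $Y$, with $\sum\|e_n\|_Y<\infty$. Let $Z=\sum\eta_ne_n$, where the $\eta_n$ are independent and uniform on $[-1,1]$. If $\Psi:Y\to Y$ is of class $C^1$ and $\Psi-I$ has relatively compact range, then the critical values of $\Psi$ form a closed set, which contains $Z$ with probability zero.*

**Proof.** If $\Psi(y_n)$ converges, then $\{y_n\}$ has a convergent subsequence. So $\Psi$ maps closed sets to closed sets, and this applies to the set $\Sigma$ of critical points.

The derivative of a compact map is compact, so each $\Psi'(y)$ is Fredholm of index zero. Let $Y_n=\operatorname{span}\{e_1,\dots,e_n\}$ and $U_n=\{y:\Psi'(y)Y+Y_n=Y\}$. The sets $U_n$ are open and cover $Y$, and each $\Psi(\Sigma\cap U_n)$ is an $F_\sigma$ set.

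Fix $w\in Y$. By the implicit function theorem,

$$\mathcal M=\{(y,\zeta)\in U_n\times Y_n:\ \Psi(y)=w+\zeta\}$$

is a second countable $C^1$ manifold of dimension $n$, or is empty. The projection $\mathcal M\to Y_n$ is singular at $(y,\zeta)$ exactly when $\Psi'(y)$ has a nonzero kernel, that is, when $y\in\Sigma$. By Sard's theorem, $w+\zeta\notin\Psi(\Sigma\cap U_n)$ for Lebesgue almost every $\zeta\in Y_n$. Take $w=\sum_{i>n}\eta_ie_i$, apply Fubini's theorem, and take the union over $n$. □

### 2.4. A smoothness result and R-order three

Every solution satisfies $x^*-u=-K(x^*)\in E$. So (1) is equivalent to $\Phi_u(v)=0$, where

$$\Phi_u:E\to E,\qquad\Phi_u(v)=F(u+v)=v+K(u+v).$$

**Theorem 2.6.** *Suppose (K1). For almost every $u\in X$, the operator $\Phi_u$ is infinitely Fréchet differentiable on $E$, and its derivative is invertible at each of its zeros. In particular, each bounded subset of $X$ contains only finitely many solutions.*

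**Proof.** *Step 1: an estimate for almost every $u$.* For $j\ge1$, let $\mathcal F_j$ consist of the functions

$$f(t,z)=2^{-(j+1)m}\phi(t)\,\partial_z^m\Delta_jg(t,z+v(t)),$$

where $g\in\mathcal G$, $0\le m\le j$, $\|\phi\|_E\le1$ and $\|v\|_E\le j$. By (10), $|f|_1\le M$, with $M$ independent of $j$. For fixed $j$ and $m$, (10) also shows that $f$ is a Lipschitz function of $(g,\phi,v)$, when $f,g$ are measured by $|\cdot|_1$ and $\phi,v$ by the max-norm. Hence $\mathcal F_j$ is totally bounded for $|\cdot|_1$.

Take a fine finite net in $\mathcal F_j$, and set each of its members $f$ equal to zero at those $t$ where $\sup_z|f(t,z)|$ is very large. We obtain finitely many functions of $\mathcal A_j$, with $|\cdot|_1$-norm at most $M$, that approximate every member of $\mathcal F_j$ within $2^{-j^2}$. Applying Lemma 2.4 to them, we can choose $N_j$ so large that, for every $y\in X$, the function $u=y+W_j$ satisfies

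$$\sup_{f\in\mathcal F_j}\Big|\int_Tf(t,u(t))\,dt\Big|\le(M+2)2^{-j^2}\tag{12}$$

with probability at least $1-2^{-j}$.

Let $G_J$ be the closed set of all $u\in X$ that satisfy (12) for every $j\ge J$, and let $G=\bigcup_JG_J$. Given $u_0\in X$, condition on $y=u_0+\sum_{i\ne j}W_i$. We see that $u_0+W$ violates (12) with probability at most $2^{-j}$. By the Borel–Cantelli lemma, $u_0+W\in G$ almost surely. Thus $X\setminus G$ is shy.

*Step 2: smoothness.* Let $K_j$ be the integral operator with kernel $\Delta_jk$. By (10), $K_j:X\to E$ is of class $C^\infty$. Let $u\in G_J$ and $j\ge\max\{J,m,\|v\|_E\}$. We use (9) and (12), with $\phi$ a multiple of $h_1\cdots h_m$, and with $\phi=1$ if $m=0$. This gives

$$\|K_j^{(m)}(u+v)(h_1,\dots,h_m)\|_E\le(M+2)\,2^{(j+2)m-j^2}\prod_{i=1}^m\|h_i\|_E.\tag{13}$$

So the series $\sum_jK_j(u+v)$ and all its derivatives with respect to $v\in E$ converge uniformly for $u\in G_J$ and bounded $v$. Evaluating at each $s$ shows that the sum is $K(u+v)$. Therefore $\Phi_u$ is of class $C^\infty$, and $(u,v)\mapsto\Phi_u'(v)$ is continuous on $G_J\times E$.

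*Step 3: regularity of the zeros.* Let $B$ be the set of $u\in G$ for which zero is a critical value of $\Phi_u$. We first check that $B$ is Borel. Let $u_n\in B\cap G_J$ tend to $u$, and let $v_n=-K(u_n+v_n)$ be corresponding critical points. By Lemma 2.3, a subsequence converges in $E$ to a zero $v$ of $\Phi_u$. By Step 2, $\Phi_u'(v)$ is a limit of noninvertible operators, so it is not invertible. Hence each $B\cap G_J$ is closed.

Take $Z$ as in Lemma 2.5 with $Y=E$, independent of $W$. Fix $u_0\in X$ and condition on $u'=u_0+W$, which lies in $G$ almost surely. We have

$$\Phi_{u'+Z}(v)=\Phi_{u'}(v+Z)-Z.$$

So $u'+Z\in B$ implies that $Z$ is a critical value of $\Phi_{u'}$. By Lemmas 2.3 and 2.5, this has probability zero. The law of $W+Z$ has compact support in $X$, and thus $B$ is shy.

For $u\in G\setminus B$, the zeros of $\Phi_u$ form a compact set by Lemma 2.3 and are isolated by the inverse function theorem. They are therefore finite in number. □

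**Corollary 2.7.** *Suppose (K2). For almost every $u\in X$, every solution $x^*$ is regular, and the Halley method converges to $x^*$ with R-order at least three from every $x_0$ sufficiently close to $x^*$ in the max-norm.*

**Proof.** Take $u$ as in Theorem 2.6 and put $v^*=x^*-u$. The operator $I-\Phi_u'(v^*)^{-1}K'(x^*)$ is the inverse of $F'(x^*)$ on $X$. Since $\Phi_u$ is of class $C^3$, (8) holds with $\sigma=1$. Now apply Lemmas 2.3 and 2.2. □

For these $u$, every Halley sequence that converges to a solution does so with R-order at least three. This covers the sequences given by the semilocal theorem of [7].

## 3. On the R-order for Hölder right-hand sides

For $\gamma>0$ and $n=\lceil\gamma\rceil-1$, let $\mathcal C^\gamma$ be the space of $C^n$ functions on $T$ whose derivatives of order $n$ are $(\gamma-n)$-Hölder continuous. Its norm is the maximum of these Hölder constants and of the max-norms of the derivatives of order at most $n$. In particular, $\mathcal C^1$ is the space of Lipschitz functions.

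For $q\in[0,1]$, let $\mathcal K_q$ be the space of functions $g(t,z)$ with finite norm

$$\Big(\int_T\|g(t,\cdot)\|^2_{C^{2,q}(\mathbb R)}\,dt\Big)^{1/2}.$$

Here $C^{2,0}$ denotes the bounded functions with two bounded continuous derivatives. We now assume:

- (K3) there are $q\in[0,1]$ and $\beta>0$ such that, for every $\chi\in C_c^\infty(\mathbb R)$, the map $s\mapsto\chi k_s$ is of class $\mathcal C^\beta$ from $T$ into $\mathcal K_q$.

This implies (K2). For (3), it holds with $q=\min p_i$ if $\ell_i\in C^2$, each $\ell_i''$ is locally $p_i$-Hölder continuous, and $s\mapsto k_i(s,\cdot)\in L^2(T)$ is of class $\mathcal C^\beta$.

### 3.1. A lower bound

Fix $\alpha>0$, put $n=\lceil\beta\rceil-1$, and take $\gamma\in(n,\beta)$. In this subsection,

$$E=\mathcal C^\gamma,\qquad\mu=\min\Big\{1,\frac d{2\gamma}\Big\},\qquad N_j=\big\lceil(j^{-4}2^j)^{1/\alpha}\big\rceil.$$

Then $\|W_j\|_{\mathcal C^\alpha}\le Cj^22^{-j}N_j^\alpha\le Cj^{-2}$, so the law of (11) has compact support in $\mathcal C^\alpha$.

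As before, $k$ vanishes for large $|z|$. The family $\mathcal G$ now consists of the functions $\partial_s^ak_s$ with $|a|\le n$, and of the quotients $(\partial_s^ak_s-\partial_s^ak_{s'})/|s-s'|^{\gamma-n}$ with $|a|=n$. Thus (9) remains true.

The quotients with $|s-s'|\le\delta$ have $\mathcal K_q$-norm at most $C\delta^{\beta-\gamma}$. The others change by at most $C\delta^{-2}\delta_1^{\beta-n}$ when $s,s'$ move by at most $\delta_1\le\delta/4$. Hence, for $0<\varepsilon\le1$, the family $\mathcal G$ has an $\varepsilon$-net in $\mathcal K_q$ with at most $C\varepsilon^{-C}$ elements. As in Lemma 2.3, $K:X\to E$ is bounded and of class $C^2$ with bounded derivatives. Its range is relatively compact in $X$.

The kernel of $\Delta_j$ has mean zero for $j\ge1$, and so

$$|\partial_z^{m+2}\Delta_jg|_2\le C2^{j(m-q)}\|g\|_{\mathcal K_q},\qquad m=0,1,2,\quad j\ge0.\tag{14}$$

Let $\mathcal F_j(r)$ consist of the functions

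$$f(t,z)=2^{j(q-m)}\phi(t)\,\partial_z^{m+2}\Delta_jg(t,z+h(t)),$$

where $m\in\{0,1\}$, $g\in\mathcal G$, $\|\phi\|_E\le1$ and $\|h\|_E\le r$. Define

$$S_j(x,r)=\sup_{f\in\mathcal F_j(r)}\Big|\int_Tf(t,x(t))\,dt\Big|.$$

By (14), $|f|_2\le C$. Hence $S_j\le C$, and $S_j(\cdot,r)$ is continuous on $X$, again by (14). We estimate $S_j$ by chaining, in the manner of [5].

**Lemma 3.1.** *For $y\in X$, $j\ge1$ and $2^{-j}\le r\le1$, the inequality*

$$S_j(y+W_j,r)\le Cj^2\big(2^jrN_j^{-\gamma}\big)^\mu$$

*holds with probability at least $1-2^{-j}$. The constant does not depend on $y$, $j$ or $r$.*

**Proof.** Put $A=2^jr\ge1$ and $\eta=AN_j^{-\gamma}$. We may assume $\eta<1$. By (14), two members of $\mathcal F_j(r)$ with the same $m$ satisfy

$$|f-\tilde f|_2\le C\big(\|\phi-\tilde\phi\|+\|g-\tilde g\|_{\mathcal K_q}+2^j\|h-\tilde h\|\big).$$

For $0<\varepsilon\le1$, the unit ball of $\mathcal C^\gamma$ has a max-norm $\varepsilon$-net with at most $\exp(C\varepsilon^{-d/\gamma})$ elements [14]. So $\mathcal F_j(r)\subset\mathcal A_j$ contains an $\varepsilon$-net for $|\cdot|_2$ with at most $\exp(C(A/\varepsilon)^{d/\gamma})$ elements.

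Take such nets for $\varepsilon_i=2^{-i}$, $0\le i\le i_0$, where $\eta/2<\varepsilon_{i_0}\le\eta$. Since $\eta\ge2^{-Cj}$, we have $i_0\le Cj$. If $f_i$ approximates $f$ in the $i$th net and $f_{-1}=0$, then

$$f=\sum_{i=0}^{i_0}(f_i-f_{i-1})+(f-f_{i_0}),\qquad|f_i-f_{i-1}|_2\le C\varepsilon_i,\qquad|f-f_{i_0}|_1\le\eta.$$

At most $\exp(C(A/\varepsilon_i)^{d/\gamma})$ differences occur at level $i$. Apply Lemma 2.4 to each of them with $\lambda=C_1\sqrt j\,(A/\varepsilon_i)^{d/(2\gamma)}$. For $C_1$ large, the total exceptional probability is at most $2^{-j}$. Outside the exceptional event,

$$S_j(y+W_j,r)\le\eta+C2^{-j^2}+C\sqrt j\sum_{i=0}^{i_0}\varepsilon_i(\eta/\varepsilon_i)^{d/(2\gamma)}.$$

Each summand is at most $C\eta^\mu$, because $\eta/2<\varepsilon_i\le1$. Also $2^{-j^2}\le C\eta$. The result follows. □

Lemma 3.1 requires $y$ to be independent of $W_j$, whereas a solution depends on the whole right-hand side. The next lemma deals with this dependence.

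**Lemma 3.2.** *Put $b=4+4\gamma/\alpha$. For almost every $u\in\mathcal C^\alpha$, every solution $x^*$ is regular and satisfies*

$$S_j(x^*,r)\le C(x^*)\,(j+1)^b\,2^{j\mu(1-\gamma/\alpha)}(r+2^{-j})^\mu,\qquad j\ge0,\quad0<r\le\tfrac12.\tag{15}$$

**Proof.** Apply Lemma 2.5 in $Y=X$ to the maps $I+K-u_0$, taking for $e_n$ the monomials, scaled so that $\sum\|e_n\|_{\mathcal C^\alpha}<\infty$. It follows that all solutions are regular for almost every $u\in\mathcal C^\alpha$.

By the inverse function theorem and the separability of $X$, there are countably many Lipschitz local inverses $\Theta:U\to X$ of $I+K$, with $U\subset X$ open, whose ranges cover all regular points. It suffices to treat one of them. The set of $u\in U\cap\mathcal C^\alpha$ for which $x^*=\Theta(u)$ satisfies (15) with no finite constant is Borel. We show that it is shy.

The map $V(u)=\Theta(u)-u=-K(\Theta(u))$ is Lipschitz *from the max-norm to the norm of $E$*. Fix $u_0\in\mathcal C^\alpha$ and let $u=u_0+W$. On the event $u-W_j\in U$, put $y_j=\Theta(u-W_j)$. Both this event and $y_j$ are determined by the $W_i$ with $i\ne j$.

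Condition on those $W_i$, and apply Lemma 3.1 with $y=y_j$ and the radii $1,2^{-1},\dots,2^{-j}$. The exceptional probability is at most $(j+1)2^{-j}$, which is summable. If $u\in U$, then $u-W_j\in U$ for large $j$. Hence, almost surely on $\{u\in U\}$, the estimate of Lemma 3.1 holds at $y_j+W_j$ for all these radii and all large $j$.

Now

$$\|x^*-(y_j+W_j)\|_E=\|V(u)-V(u-W_j)\|_E\le Cj^22^{-j},$$

so $S_j(x^*,r)\le S_j(y_j+W_j,\,r+Cj^22^{-j})$. For large $j$ and $r\le\frac12$, we can round the last radius up to one of those considered. This gives

$$S_j(x^*,r)\le Cj^2\big(2^jj^2(r+2^{-j})N_j^{-\gamma}\big)^\mu,$$

which implies (15) by the choice of $N_j$. The finitely many remaining $j$ are covered by $S_j\le C$. □

**Theorem 3.3.** *Suppose (K3). Let $0<\alpha\le\beta$, with $\alpha<\beta$ if $q=0$. For almost every $u\in\mathcal C^\alpha$, every solution $x^*$ is regular and*

$$O(x^*)\ge\min\Big\{3,\ 2+q+\frac d{2\alpha}\Big\}.$$

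**Proof.** Put $p=q+\mu(\gamma/\alpha-1)$. By the hypotheses, $p>0$ when $\gamma$ is close to $\beta$. Take such a $\gamma$, and take $u$ as in Lemma 3.2.

Let $g\in\mathcal G$, $\|\phi\|_E\le1$ and $0<\|h\|_E=r\le\frac12$. The integral

$$\int_T\phi(t)\big[\partial_z^2\Delta_jg(t,x^*(t)+h(t))-\partial_z^2\Delta_jg(t,x^*(t))\big]\,dt$$

has modulus at most $2\cdot2^{-jq}S_j(x^*,r)$. Integrating the third derivative along the segment from $x^*$ to $x^*+h$, and using $\|\phi h\|_E\le Cr$, we also get the bound $Cr2^{j(1-q)}S_j(x^*,r)$.

Sum over $j$ and use (15). For $\|h_1\|_E,\|h_2\|_E\le1$, the left side of (8) is at most

$$Cr\sum_{2^jr\le1}(j+1)^b2^{j(1-p-\mu)}+Cr^\mu\sum_{2^jr>1}(j+1)^b2^{-jp}\le Cr^{\min\{1,p+\mu\}}\log^{b+1}(1/r).$$

So (8) holds for every $\sigma\in[0,\min\{1,p+\mu\})$. By Lemma 2.2,

$$O(x^*)\ge2+\min\{1,p+\mu\}=2+\min\Big\{1,\ q+\frac\gamma\alpha,\ q+\frac d{2\alpha}\Big\}.$$

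Let $\gamma\uparrow\beta$ along a sequence. Since $\beta/\alpha\ge1$, the theorem follows. □

For example, let the $k_i$ in (3) be the Green's function of $-x''$ on $[0,1]$ with Dirichlet conditions, so that we may take $\beta=1$. If $\alpha\le\frac12$ and $\ell_i\in C^2$, then $O(x^*)\ge3$ for almost every $u\in\mathcal C^\alpha$. If $\min p_i\ge\frac12$, the same holds for almost every Lipschitz $u$.

### 3.2. Sharpness of the bound

Let $d=1$ and $0\le q<1$. We consider the following case of (3):

$$x(s)+\int_0^1\ell_q(x(t))\,dt=u(s),\qquad\ell_q(z)=\frac14\sum_{j\ge1}j^{-2}2^{-(2+q)j}\cos(2^jz).\tag{16}$$

It satisfies (K3) with this $q$ and every $\beta$. Since $|\ell_q'|\le\frac14$, it has exactly one solution $x^*$ for each $u$. This solution is regular, and $x^*-u$ is constant.

If $x_0=x^*+z_0$ with $z_0$ a small constant, then $x_n=x^*+z_n$, where $\{z_n\}$ is the Halley sequence of the scalar function $f(z)=F(x^*+z)$. This function has the form

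$$f(z)=z+c_*+\operatorname{Re}\sum_{j\ge1}d_j\exp(i2^jz),\qquad\sum_j4^j|d_j|<\infty,\quad f(0)=0,\quad f'(0)\ne0,\tag{17}$$

where

$$|d_j|=\tfrac14j^{-2}2^{-(2+q)j}|I_j(u)|,\qquad I_j(u)=\int_0^1\exp(i2^ju(t))\,dt.$$

**Lemma 3.4.** *Let $f$ be as in (17). Suppose that $j^{-a}\le2^{\tau j}|d_j|\le j^a$ for all large $j$, where $2\le\tau<3$ and $a>0$. Then there are arbitrarily small $z_0$ whose Halley sequence tends to zero and satisfies $|z_n|\ge\theta^{\tau^n}$ for all $n$, with some $\theta\in(0,1)$.*

**Proof.** Let $H$ be the Halley map of $f$, which is continuous near zero, and let $\mathcal R=f-zf'+\frac12z^2f''$. A calculation gives

$$H=\frac{\frac12z^3f''^2-(2f'+zf'')\mathcal R}{2f'^2-ff''}.$$

So, near zero,

$$c|\mathcal R(z)|-C|z|^3\le|H(z)|\le C|\mathcal R(z)|+C|z|^3.$$

By (6), $|\mathcal R(z)|\le Cz^2\sum_j4^j|d_j|\min\{1,2^j|z|\}\le C|z|^\tau\log^a(1/|z|)$.

For a lower bound, let $r$ be small, let $J$ be either of the intervals $\pm[r/2,r]$, and put $\varepsilon=\max_J|\mathcal R|$. Since $(f/z)''=2\mathcal R/z^3$, linear interpolation of $f/z$ shows that $f$ is within $\varepsilon$ of a quadratic polynomial on $J$.

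Let $j$ be the least positive integer with $(8j+2)\pi2^{-j}\le r/2$. Then $2^{-j}\ge cr/\log(1/r)$. Consider the operator

$$Df(z)=\tfrac12\big(f(z)-f(z+\pi2^{-j})\big).$$

It multiplies $\exp(i2^mz)$ by zero if $m>j$, by one if $m=j$, and by a number of modulus at most $2^{-1/2}$ if $m<j$. Moreover, $D^{8j}$ annihilates quadratic polynomials, and the moduli of its coefficients sum to one.

Choose $z\in J$ within $2\pi2^{-j}$ of the left endpoint such that $d_j\exp(i2^jz)=|d_j|$. All the points used in $D^{8j}f(z)$ lie in $J$. Therefore

$$\varepsilon\ge|D^{8j}f(z)|\ge|d_j|-C2^{-4j}.$$

As $\tau<3$, we conclude that for some $\kappa>0$ and all small $r$,

$$|H(\pm r)|\le r^\tau\log^\kappa(1/r),\qquad\max_{\pm[r/2,r]}|H|\ge r^\tau\log^{-\kappa}(1/r).\tag{18}$$

Take $\lambda_0$ large, put $\lambda_0'=2\lambda_0$, and define

$$\lambda_{n+1}=\tau\lambda_n+\kappa\log\lambda_n,\qquad\lambda'_{n+1}=\tau\lambda'_n-\kappa\log\lambda'_n.$$

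Both sequences are at least $(3/2)^n\lambda_0$. So $\sum(\log\lambda_n)/\lambda_n$ and $\sum(\log\lambda_n')/\lambda_n'$ tend to zero as $\lambda_0\to\infty$. For large $\lambda_0$ it follows that

$$\lambda_n\le\tfrac54\tau^n\lambda_0,\qquad\tfrac74\tau^n\lambda_0\le\lambda_n'\le2\tau^n\lambda_0.$$

Put $r_n=\exp(-\lambda_n)$ and $r_n'=\exp(-\lambda_n')$, so that $r_n'\le r_n/2$.

Let $J_0=[r_0',r_0]$. If $J_n$ is one of the intervals $\pm[r_n',r_n]$, then by (18) the interval $H(J_n)$ contains a point of modulus at most $r'_{n+1}$ and a point of modulus at least $r_{n+1}$. So it contains one of the intervals $\pm[r'_{n+1},r_{n+1}]$, which we call $J_{n+1}$. By compactness, some $z_0\in J_0$ has $z_n\in J_n$ for all $n$. The lemma follows with $\theta=\exp(-2\lambda_0)$. □

**Lemma 3.5.** *Let $0<\alpha\le1$. There is $a>0$ such that almost every $u\in\mathcal C^\alpha$ satisfies*

$$j^{-a}\le2^{j/(2\alpha)}|I_j(u)|\le j^a\qquad\text{for all large }j.$$

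**Proof.** Each of the two bounds defines a Borel set, and we treat them separately. For the upper bound, take $W$ as in Section 3.1 and condition on the $W_i$ with $i\ne j$. Apply Lemma 2.4 with $\lambda=j$ to $\cos(2^jz)$ and $\sin(2^jz)$, and use the Borel–Cantelli lemma.

For the lower bound, let $M_j=\lceil(j2^j)^{1/\alpha}\rceil$ and $\varphi(t)=\max\{0,\min\{t,1-t\}\}$. With independent uniform signs $\epsilon_{j,\nu}$, put

$$W_j'(t)=j^{-3}2^{-j}\sum_{\nu=0}^{M_j-1}\epsilon_{j,\nu}\varphi(M_jt-\nu).$$

Then $\|W_j'\|_{\mathcal C^\alpha}\le Cj^{-2}$, so the law of $\sum_jW_j'$ has compact support in $\mathcal C^\alpha$.

Fix $u_0\in\mathcal C^\alpha$ and condition on $y=u_0+\sum_{i\ne j}W_i'$. We have $I_j(y+W_j')=A+\sum_\nu\epsilon_{j,\nu}B_\nu$, where $A$ does not depend on the signs $\epsilon_{j,\nu}$, and

$$B_\nu=i\int_{\nu/M_j}^{(\nu+1)/M_j}\exp(i2^jy(t))\sin\big(j^{-3}\varphi(M_jt-\nu)\big)\,dt.$$

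On each interval of integration, $2^jy$ oscillates by at most $C(u_0)/j$. So, for large $j$, we have $|B_\nu|\ge2\delta$ with $\delta=cj^{-3}/M_j$. Either the real parts or the imaginary parts of at least half of the $B_\nu$ have modulus at least $\delta$.

By Erdős' form of the Littlewood–Offord lemma [6], a randomly signed sum of $N$ real numbers of modulus at least $\delta$ falls in a given open interval of length $2\delta$ with probability at most $CN^{-1/2}$. Therefore

$$\mathbb P\big(|I_j(y+W_j')|\le\delta j^{-2}M_j^{1/2}\big)\le C\big(j^{-2}+M_j^{-1/2}\big).$$

The right side is summable. Almost surely, then, $|I_j|\ge cj^{-5}M_j^{-1/2}$ for all large $j$. □

**Theorem 3.6.** *Let $d=1$.*

*(i) Let $0<\alpha\le1$, $q\ge0$ and $q+1/(2\alpha)<1$. For equation (16) and almost every $u\in\mathcal C^\alpha$,*

$$O(x^*)=2+q+\frac1{2\alpha}.$$

*(ii) Let $0\le q<1$. For equation (16), $O(x^*)=2+q$ for a dense set of $u\in X$.*

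*(iii) For the kernel $k(s,t,z)=z^2$, we have $O(x^*)=3$ at every regular solution.*

**Proof.** For (i), Theorem 3.3 gives the lower bound. Lemmas 3.5 and 3.4, with $\tau=2+q+1/(2\alpha)$, give the upper bound.

For (ii), take $u$ continuous and piecewise linear with exactly one horizontal piece. Such functions are dense in $X$. Each sloping piece contributes at most $C2^{-j}$ to $I_j(u)$, so $|I_j(u)|$ tends to the length of the horizontal piece. Lemma 3.4 applies with $\tau=2+q$, and Lemma 2.1 gives the opposite inequality.

For (iii), Lemma 2.1 gives $O(x^*)\ge3$. Here $f(z)=z^2+b_0z$, with $b_0\ne0$ by regularity. Hence $H(z)/z^3\to b_0^{-2}$, and the order is not larger than three. □

In (iii), regular solutions exist for every $u$ near zero. Thus (i) and (iii) show that, for $d=1$, the bound (5) cannot be raised for any $q\in[0,1]$ and $\alpha\le1$. We do not claim that it is sharp for $\alpha>1$.

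**Remark.** Theorem 2.6 is not tied to the Halley method. Under (K1) alone, and for almost every $u\in X$, any iteration that has local order $\tau$ at regular zeros of $C^\infty$ operators in Banach spaces has local order at least $\tau$ when applied to $\Phi_u$. If $x_0$ is close to $x^*$ in the max-norm, then $v_0=-K(x_0)$ is close to $x^*-u$ in $E$ and serves as a starting point. The integral in (4) is essential for this gain. For the scalar equation $z+\ell_q(z)=u$, Lemmas 2.1 and 3.4 show that the Halley method has R-order exactly $2+q$ for every $u\in\mathbb R$.
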